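\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\diag}{diag}

\title{Existence and Nonexistence of Globally Convergent Homotopies\\ for Nonlinear Programming and Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probability-one homotopies for nonconvex problems are known to converge under geometric conditions on the feasible set, or under assumptions on the unknown zero curve. We determine when such a homotopy exists at all. We allow any tame (for example, semialgebraic) formula in finitely many derivatives of the cost at the current and initial points, with any number of auxiliary variables. On a compact regular feasible set of dimension at least two, there is a homotopy of this kind that reaches a Karush--Kuhn--Tucker point for every cost if and only if some component of the set has nonzero Euler characteristic. Otherwise, each such homotopy fails with probability arbitrarily close to one for some polynomial cost. There is no feasible set of this type on which one of them always reaches a local minimiser. For discrete-time optimal control with stagewise regular constraints, the criterion reduces to single stages. Under a stagewise cone condition we give an explicit homotopy that converges without any assumption on its zero curve. Both sides of the criterion occur in planar path planning with one obstacle.
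\end{abstract}

\noindent\textbf{Key words.} probability-one homotopies, nonconvex programming, optimal control, Euler characteristic, $h$-principle

\smallskip
\noindent\textbf{MSC codes.} 65H20, 90C26, 90C30, 93C55, 57R25

\section{Introduction}

A homotopy method solves a nonlinear program (NLP) by following a curve of zeros of a system of equations. The system depends on a parameter $\lambda$, is easy at $\lambda=0$, and expresses the Karush--Kuhn--Tucker (KKT) conditions at $\lambda=1$. Chow, Mallet-Paret and Yorke \cite{CMY} showed that a random choice of the easy system makes the curve smooth with probability one. What remains to be proved, for each class of problems, is that the curve arrives.

Watson \cite{Watson} developed this theory for NLPs. Esterhuizen, Fla{\ss}kamp, Hoffmann and Worthmann \cite{EFHW} carried it over to discrete-time optimal control problems (OCPs), in order to justify path planners that grow obstacles from points to their true size. For nonconvex constraints, both papers assume a constraint qualification along the zero curve, which is not known before the curve is computed. Moreover, \cite{EFHW} reports a run with overlapping obstacles in which $\lambda$ does not reach $1$. One would like to know whether a better formula removes the assumption, and whether it can ensure that the final point is a local minimiser.

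We answer both questions for a class of \emph{tame} homotopies, which places almost no restriction on the shape of the formula (Definition~\ref{def:tame}). Our contributions are as follows.

First, we prove that a globally convergent tame homotopy exists if and only if some component of the feasible set has nonzero Euler characteristic (Theorem~\ref{thm:main}). The substantial direction is necessity. Every cost has a minimiser on an annulus, for example, and yet every tame homotopy on the annulus misses all KKT points of some polynomial cost, with probability as close to one as we wish. Second, whatever the feasible set, a tame homotopy can be made to miss all local minimisers in the same way (Theorem~\ref{thm:hide}). Third, a corresponding obstruction holds for arbitrary continuous formulas that evaluate the cost at finitely many points, if their zero sets are compact and their start systems have a fixed nonzero degree (Theorem~\ref{thm:multi}). Finally, we express the criterion through the single stages of an OCP, and use causality to construct an explicit convergent homotopy (Propositions~\ref{prop:chi} and~\ref{prop:causal}).

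\subsection{Outline}

Section~\ref{sec:prelim} defines tame homotopies and prepares two lemmas. Section~\ref{sec:neg} proves the obstructions, and Section~\ref{sec:pos} adds the existence result that completes the criterion. Section~\ref{sec:ocp} treats OCPs, Section~\ref{sec:ex} gives path planning examples, and Section~\ref{sec:concl} lists open questions.

\subsection{Related work on convergence and its obstructions}

The convergence theorems known to us give sufficient conditions for particular formulas. In \cite{FLY}, outward normal rays are required not to re-enter the feasible set. The quasi-normal cone condition of Liu, Yu and Feng replaces the normals by other vector fields, see \cite{ZZYL}, and \cite{OYZB} is a recent paper on homotopies for constrained multiobjective problems. Our existence proof combines a formula of the quasi-normal type with the classical orientation argument \cite{AG}. The singularities that interrupt path-following in parametric programs are analysed in \cite{GGJ}, and conditions for Newton trajectories to be connected are given in \cite{Diener}.

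In \cite{SOA}, the indices of the generalised critical points in a region defined by inequalities are shown to sum to its Euler characteristic. The Euler characteristic also enters the necessary conditions for stabilisation and safety in \cite{KK}. An index sum of zero shows that the usual convergence proof breaks down. It does not show that the curve from the initial guess fails, and it does not address other systems of equations. Our result is closer in type to McMullen's theorem \cite{McM}, which excludes generally convergent purely iterative rational algorithms for polynomials of degree at least four.

The closest earlier obstruction is due to Hollender and Zampetakis \cite{HZ}. Using periodic costs, they prove that finding approximate stationary points without constraints is PLS-complete, and hence admits no efficient black-box reduction to finding KKT points on a cube. That is a statement about efficiency, whereas the curves considered here do not arrive however long they are followed. The proof of Theorem~\ref{thm:multi} is related in spirit. It uses the degree lower bound for the induction principle \cite{BP}, in its pebbling form \cite{dRMNR}.

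Our geometric tools come from differential topology. Confining critical points to small balls is a simple form of the wrinkling of Eliashberg and Mishachev \cite{EM}, and we place the balls as Wilson \cite{Wilson} places plugs. Higher derivatives are handled by a theorem of \'Alvarez-Gavela \cite{Alv}.

\subsection*{Notation}

Smooth means $C^\infty$, and all costs are smooth functions on $\R^r$. Gradients are column vectors. The list of partial derivatives of $J$ at $u$ of orders $0,\dots,k$ is $j^kJ(u)$. We write $D$ for the closed unit ball of $\R^r$, $z=(z_1,z')\in\R\times\R^{r-1}$ for its points, and $\chi$ for the Euler characteristic. Vectors are \emph{positively independent} if no nontrivial nonnegative combination of them vanishes.

\section{Preliminaries: Tame homotopies and regular feasible sets}\label{sec:prelim}

Let $r\ge2$ and $G:\R^r\to\R^s$, and consider
\[
\mathrm{NLP}:\qquad \min J(u)\quad\text{subject to}\quad u\in S:=\{u\in\R^r: G(u)\le0\}.
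\]
We regard $S$ as fixed and $J$ as the input, and impose the following.
\begin{enumerate}
\item[\textbf{(A1)}] The map $G$ is smooth, and $S$ is nonempty and compact.
\item[\textbf{(A2)}] At every $u\in S$, the gradients of the active constraints are positively independent.
\end{enumerate}
Assumption (A2) is the Mangasarian--Fromovitz constraint qualification (MFCQ). It implies that $\inte S=\{G<0\}$. The KKT points are the zeros of the residual
\[
\res_J(u):=\min\Big\{\Big\|\nabla J(u)+\sum_i\mu_i\nabla G_i(u)\Big\| : \mu\ge0,\ \mu^\top G(u)=0\Big\},\qquad u\in S.
\]

A set or map is \emph{tame} if it is definable in the o-minimal structure $\R_{\mathrm{an},\exp}$, see \cite{DM}. This includes semialgebraic maps, $\exp$, $\log$, and restrictions of real analytic functions to compact boxes. Tameness is preserved by Boolean operations, projection, composition, differentiation and passing to connected components.

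\begin{definition}\label{def:tame}
A \emph{homotopy of order $k$} consists of a nonempty open set $A$ of parameters in a Euclidean space, a continuous initial guess $u^0:A\to\R^r$, and a map $\rho(a,d^0,\lambda,u,y,d)$ with an arbitrary domain. These may depend on $S$, but not on the cost. For a cost $J$ put
\[
\rho_a^J(\lambda,u,y):=\rho\big(a,\,j^kJ(u^0(a)),\,\lambda,\,u,\,y,\,j^kJ(u)\big).
\]
The homotopy is \emph{tame} if the set
\[
Z:=\{(a,d^0,u,d): u\in S,\ \rho(a,d^0,\lambda,u,y,d)=0\text{ for some }\lambda,y\}
\]
is tame and has empty interior.
\end{definition}

The vector $y$ holds multipliers, slacks and any other auxiliary variables. The condition on the interior only says that the equations restrict something. It is automatic if $\rho$ has $r+\dim y$ components and is $C^1$ with surjective Jacobian at its zeros, because $Z$ then has codimension at least $r-1$. This transversality is the starting point of probability-one theory. Thus, for tame constraint data, the definition covers the homotopies of \cite{Watson,EFHW,FLY} on $0<\lambda<1$, however the constraints are deformed. It also covers the Newton homotopy $\nabla J(u)-(1-\lambda)\nabla J(u^0)$, and it allows nonsmooth formulas and formulas that use Hessians.

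Consider the connected sets of zeros of $\rho_a^J$ whose projection to $u$-space has $u^0(a)$ in its closure. The \emph{trace} $T_a(J)$ is the closure of the union of these projections. It contains every point that a zero curve from the initial guess visits or approaches, even if one switches branches at bifurcations.

The first lemma finds a large region that avoids $Z$. Where the first partial derivative $\tau$ is positive, write
\[
d=\big(-\ell,\ \tau(1,e),\ q\big),\qquad w:=(a,d^0,u,e,q).
\]
Here $-\ell$ is the value, $\tau(1,e)$ with $e\in\R^{r-1}$ is the gradient, and $q$ lists the derivatives of orders $2,\dots,k$.

\begin{lemma}\label{lem:cell}
For a tame homotopy there are an open set $\mathcal G$ of vectors $w$, whose complement has measure zero, and continuous functions $\bar\tau(w)>0$ and $\bar\ell(w,\tau)$, defined for $w\in\mathcal G$ and $\tau>\bar\tau(w)$, such that $Z$ is disjoint from the open set
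\[
Y:=\{w\in\mathcal G,\ \tau>\bar\tau(w),\ \ell>\bar\ell(w,\tau)\}.
\]
\end{lemma}
\begin{proof}
Take a cylindrical cell decomposition \cite{DM} in the coordinates $(w,\tau,\ell)$, compatible with $\{\tau>0\}$ and with $Z$. Let $\mathcal G$ be the union of the open cells in $w$-space. Over each of them take the uppermost cell in $\tau$, and over that the uppermost cell in $\ell$. The resulting cell is open, so it is not contained in $Z$, and therefore it is disjoint from $Z$.
\end{proof}

The second lemma is where the Euler characteristic enters.

\begin{lemma}\label{lem:field}
Under (A1) and (A2) there are a smooth function $\varphi$, a smooth vector field $X$ on $\R^r$ and a finite set $P$ with the following properties.
\begin{enumerate}
\item The set $S^-:=\{\varphi\le0\}$ is a compact manifold with boundary in $\inte S$. It is a deformation retract of both $S$ and $\inte S$.
\item We have $X^\top\nabla\varphi>0$ on $S\cap\{\varphi\ge0\}$, and $X^\top\nabla G_i>0$ on $S\cap\{G_i=0\}$.
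\item The zeros of $X$ in $S$ form the set $P\subset\inte S^-$. A component $C$ of $S$ contains $|\chi(C)|$ of them. Near each such zero $p$ we have $X(u)=Q(u-p)$, where $Q=\diag(-1,-1,1,\dots,1)$ if $\chi(C)>0$, and $Q=\diag(-1,1,\dots,1)$ if $\chi(C)<0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (A2), Gordan's theorem and a partition of unity, there are $\theta>0$ and a smooth compactly supported field $X_0$ with $X_0^\top\nabla G_i\ge1$ on $S\cap\{G_i\ge-\theta\}$. Put
\[
\varphi:=\frac\theta4+\frac1\kappa\log\sum_i\exp(\kappa G_i).
\]
Then $S^-\subset\inte S$. For large $\kappa$ we have $\max_iG_i\ge-\theta/2$ wherever $\varphi\ge0$. At such a point $\nabla\varphi$ is a convex combination of the $\nabla G_i$ in which each index with $G_i<-\theta$ has weight at most $\exp(-\kappa\theta/2)$. Hence $X_0^\top\nabla\varphi\ge1/2$ on $S\cap\{\varphi\ge0\}$ for large $\kappa$. The forward flow of $-X_0$ preserves $S$ and $\inte S$. Stopping it on reaching $S^-$ proves Point~1.

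Let $X=X_0$ outside $S^-$ and near $\partial S^-$. In each $C\cap\inte S^-$ choose $|\chi(C)|$ points, and prescribe $X$ on small disjoint balls around them as in Point~3. Removing these balls from $C\cap S^-$ leaves a connected manifold, since $r\ge2$. By the Poincar\'e--Hopf theorem, $X/\|X\|$ has total degree $\chi(C)-|\chi(C)|\det Q=0$ on its boundary. Hopf's extension theorem \cite[Ch.~5]{Hirsch} now extends $X$ over it without zeros.
\end{proof}

\section{Obstructions to global convergence: Nonlinear programs}\label{sec:neg}

Throughout this section (A1) and (A2) hold, and $\varphi,X,P$ are as in Lemma~\ref{lem:field}. Point~2 of that lemma gives
\begin{equation}\label{eq:res}
\|X(u)\|\res_J(u)\ \ge\ X(u)^\top\nabla J(u),\qquad u\in S.
\end{equation}
We first build costs that increase along $X$ except at $P$ and inside finitely many balls. We then make the boundaries of these balls impassable for a given homotopy.

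\subsection{From the vector field to a family of model costs}

A \emph{profile} is a smooth function $\sigma:\R\to\R$ that equals $0$ on $(-\infty,-1/2]$ and $1$ on $[1/2,\infty)$. It need not be monotone.

\begin{lemma}\label{lem:model}
There are finitely many orientation-preserving smooth embeddings $\iota_i:D\to\inte S^-\setminus P$ with disjoint images $K_i$, and a cost $W_\sigma$ for every profile $\sigma$, such that the following holds.
\begin{enumerate}
\item We have $W_\sigma=\varphi$ outside a compact subset of $\inte S^-$, and $W_\sigma(u)=\frac12(u-p)^\top Q(u-p)$ near each $p\in P$.
\item The derivative $\partial\iota_i/\partial z_1$ is a positive multiple of $X\circ\iota_i$.
\item We have $X^\top\nabla W_\sigma>0$ on $S\setminus P$, except possibly at points $\iota_i(z)$ with $\|z'\|<1/2$ and $\sigma'(z_1)>0$. These points lie in $\inte K_i$.
\item Outside the sets $\iota_i(\{|z_1|\le1/2,\ \|z'\|\le1/2\})$, the cost does not depend on $\sigma$. The value $W_\sigma(\iota_i(z))$ depends on $\sigma$ only through $\sigma(z_1)$.
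\end{enumerate}
\end{lemma}
\begin{proof}
Let $W_*$ be any smooth function with the properties in Point~1. Near $p\in P$ we have $X^\top\nabla W_*=\|u-p\|^2$. Therefore
\[
E:=\{u\in S\setminus P: X(u)^\top\nabla W_*(u)\le0\}
\]
is a compact subset of $\inte S^-\setminus P$. Choose finitely many flow boxes, that is, orientation-preserving embeddings
\[
\psi_\alpha:[-2,2]\times\{v\in\R^{r-1}:\|v\|\le2\}\to\inte S^-\setminus P,\qquad \partial_t\psi_\alpha=c_\alpha X\circ\psi_\alpha,
\]
with constants $c_\alpha>0$, such that the images of $(-1,0)\times\{\|v\|<1\}$ cover $E$.

We choose disjoint transversal discs, one box at a time. Suppose that the discs of the earlier boxes have been chosen. For $\|v\|\le1$, the orbit segment $\psi_\alpha([0,1]\times\{v\})$ meets them in finitely many points, by transversality and compactness. Hence there are $t\in(0,1)$ and $\varrho\in(0,1)$ such that the closed disc at level $t$ with centre $v$ and radius $\varrho$ misses them. This remains true after a small change of $t$. Select finitely many centres so that the open discs of radius $\varrho/2$ cover $\{\|v\|\le1\}$, and make their levels distinct. This completes the step.

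Let the $i$-th of all the discs have level $t_i$, centre $v_i$ and radius $\varrho_i$ in the box $\alpha(i)$. For small $\delta>0$ the embeddings
\[
\iota_i(z):=\psi_{\alpha(i)}(t_i+\delta z_1,\ v_i+\varrho_iz')
\]
have disjoint images and use only levels in $(0,1)$. They satisfy Point~2.

Let $\beta_i\ge0$ be smooth and positive exactly where $\|v-v_i\|<\varrho_i/2$. Let $h$ be smooth, with $h=0$ on $(-\infty,-1]$, $h'>0$ on $(-1,0)$ and $h=1$ on $[0,\infty)$. In the coordinates of box $\alpha(i)$ put
\[
b_i(t,v):=\beta_i(v)\Big[h(t)-\sigma\Big(\frac{t-t_i}{\delta}\Big)\Big].
\]
This function has compact support inside the box, and we extend it by zero. Define $W_\sigma:=W_*+c\sum_ib_i$. The terms $\beta_ih'/c_{\alpha(i)}$ in $X^\top\nabla b_i$ are nonnegative, and their sum is positive on $E$. We can therefore fix $c>0$, independently of $\sigma$, so that $X^\top\nabla W_*$ plus $c$ times this sum is positive on $S\setminus P$. The remaining terms are negative only where $\beta_i\sigma'>0$. This proves Point~3, and Points~1 and~4 follow from the formula.
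\end{proof}

\subsection{Hiding the solutions from a tame homotopy}

We need two known results. The first is the disc theorem \cite[Ch.~8]{Hirsch}: two orientation-preserving embeddings of $D$ into a connected open subset of $\R^r$ differ by a diffeomorphism with compact support in that subset. Since $r\ge2$, removing disjoint embedded closed balls preserves connectedness, so the theorem can be used to move several balls, one at a time.

The second is the following case of \cite[Thm.~1.5]{Alv}. It is obtained by applying that theorem to the $1$-holonomic section $(j^1W,q)$.

\begin{theorem}\label{thm:hol}
Let $W$ be smooth on $\R^r$, let $\Sigma$ be a compact smooth hypersurface with an open neighbourhood $U$, let $k\ge2$ and $\epsilon'>0$, and let $q$ be a constant list of derivatives of orders $2,\dots,k$. Then there are a smooth function $J$ and a diffeomorphism $\Xi$ of $\R^r$, equal to $W$ and to the identity outside $U$, such that $\|J-W\|_{C^1}<\epsilon'$ and $\|\Xi-\mathrm{id}\|_{C^0}<\epsilon'$, and such that on $\Xi(\Sigma)$ the derivatives of $J$ of orders $2,\dots,k$ are within $\epsilon'$ of $q$.
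\end{theorem}

We can now prove the central result of the paper.

\begin{theorem}\label{thm:hide}
Consider a tame homotopy of order $k$, an absolutely continuous probability measure $\PP$ on $A$, and numbers $\varepsilon\in(0,1)$ and $R>0$. There are a polynomial cost $J$ and a compact set $A'\subset A$ with $\PP(A')>1-\varepsilon$ such that, for every $a\in A'$, every $u\in T_a(J)\cap S$ satisfies one of the following:
\begin{enumerate}
\item[(i)] $\res_J(u)>R$;
\item[(ii)] $u$ is an interior point of a component $C$ of $S$ with $\chi(C)\ne0$, and $\nabla^2J(u)$ has an eigenvalue below $-R$.
\end{enumerate}
In particular, $T_a(J)$ contains no local minimiser. If every component of $S$ has Euler characteristic zero, it contains no KKT point. The same holds for all costs that are close enough to $J$ in $C^{\max(k,2)}$ on $S\cup u^0(A')$.
\end{theorem}
\begin{proof}
We may assume $k\ge2$. We construct $J$, $A'$ and a compact set $K\subset\inte S$, disjoint from $u^0(A')$, such that (i) or (ii) holds throughout $S\setminus\inte K$, and
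\begin{equation}\label{eq:wall}
\big(a,\ j^kJ(u^0(a)),\ u,\ j^kJ(u)\big)\in Y\qquad\text{for all }a\in A',\ u\in\partial K,
\end{equation}
with $Y$ from Lemma~\ref{lem:cell}. This suffices. By \eqref{eq:wall}, no zero of $\rho_a^J$ has $u\in\partial K$. A connected set that misses $\partial K$ and has $u^0(a)$ in its closure lies outside $K$. Hence $T_a(J)$ misses $\inte K$.

\medskip\noindent\textbf{Step 1. Preparing the model cost.}
Fix a profile. For small $\theta'>0$ we have $W_\sigma=\varphi$ and $X^\top\nabla\varphi>0$ on $S\cap\{\varphi\ge-\theta'\}$. Let $W:=W_\sigma-\omega\circ\varphi$, where $\omega$ is smooth and nonincreasing, vanishes on $[0,\infty)$, and equals a large constant on $(-\infty,-\theta']$. Then $W<0$ on $\inte S^-$ and $W>0$ outside $S^-$. The derivative along $X$ has not decreased, and the Hessians at $P$ are unchanged.

By the Vitali--Besicovitch covering theorem, there are finitely many disjoint closed balls in $\inte S$ such that $u^0(a)$ lies in $\inte S$ but outside these balls with probability less than $\varepsilon$. The disc theorem gives a diffeomorphism $\Theta$, compactly supported in $\inte S$, that takes the balls into $\inte S\setminus S^-$. Replace $W$ by $W\circ\Theta$, and pull back $X$, $P$ and the $\iota_i$ accordingly. Inequality \eqref{eq:res} is preserved. There is now a compact set $A_1\subset A$ with $\PP(A_1)>1-\varepsilon$ and $W>0$ on $u^0(A_1)$.

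Choose connected open neighbourhoods $\Omega_i$ of the $K_i$, $i\ge1$, and a small open neighbourhood $\Omega_0$ of $P$, with disjoint closures in $\{W<0\}$. Let $\overline\Omega_0$ meet only components of $S$ that meet $P$, and put $\Omega:=\bigcup_{i\ge0}\Omega_i$. After multiplying $W$ by a large constant, we have:
\begin{enumerate}
\item[(a)] $W<-1$ on $\overline\Omega$, and $W>0$ on $u^0(A_1)$;
\item[(b)] $X^\top\nabla W>R\|X\|$ on $S\setminus\Omega$;
\item[(c)] $X^\top\nabla W>0$ on $\overline\Omega_i\setminus\inte K_i$ for $i\ge1$;
\item[(d)] $\nabla^2W$ has a negative eigenvalue at every point of $\overline\Omega_0$.
\end{enumerate}
These are strict inequalities on compact sets, so they survive small $C^2$ perturbations.

\medskip\noindent\textbf{Step 2. Choosing generic data.}
Let $\pi$ range over the polynomials of degree at most $k$. For each $a$, the map $\pi\mapsto j^k(W+\pi)(u^0(a))$ is an affine bijection. By Fubini's theorem,
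\[
\big(a,\ j^k(W+\pi)(u^0(a)),\ u,\ e,\ q\big)\in\mathcal G
\]
for almost every $(a,\pi,u,e,q)$. Hence we can fix $e$, $q$, a polynomial $\pi$ small enough to preserve (a)--(d), and points $\bar u_i\in\Omega_i$, $i\ge1$, such that this inclusion holds at all the $\bar u_i$ for almost every $a$. Rename $W+\pi$ as $W$, and put $d^0(a):=j^kW(u^0(a))$. Choose a compact set $A'\subset A_1$ with $\PP(A')>1-\varepsilon$ such that
\begin{equation}\label{eq:generic}
(a,d^0(a),\bar u_i,e,q)\in\mathcal G\qquad\text{for all }a\in A',\ i\ge1.
\end{equation}

\medskip\noindent\textbf{Step 3. Aligning the gradient on the spheres.}
For $\zeta>0$ let $\Lambda$ be the linear map with
\[
\Lambda^{-\top}(v_1,v')=(v_1,\ v_1e+\zeta v').
\]
Its determinant is positive. For small $\eta>0$, the disc theorem gives a diffeomorphism $\Phi$, compactly supported in $\bigcup_{i\ge1}\Omega_i$, with $\Phi(\iota_i(z))=\bar u_i+\eta\Lambda z$. Put $\widetilde W:=W\circ\Phi^{-1}$ and $\widetilde K:=\bigcup_i\Phi(K_i)$.

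For $z\in\partial D$, the vector $v:=\nabla(W\circ\iota_i)(z)$ has $v_1>0$, by (c) and Point~2 of Lemma~\ref{lem:model}. At the corresponding point $u\in\partial\widetilde K$, the chain rule gives
\[
\nabla\widetilde W(u)=\tilde\tau(u)\big(1,\tilde e(u)\big),\qquad \tilde\tau(u)=v_1/\eta>0,\qquad \tilde e(u)=e+\zeta v'/v_1.
\]
The ratio $v'/v_1$ is bounded on $\partial D$. Choose first $\zeta$ and then $\eta$ small. Since $\mathcal G$ is open and $A'$ is compact, \eqref{eq:generic} yields
\[
w(a,u):=(a,d^0(a),u,\tilde e(u),q)\in\mathcal G\qquad\text{for all }(a,u)\in A'\times\partial\widetilde K.
\]

\medskip\noindent\textbf{Step 4. Adjusting the slope and the value.}
By compactness, (c) and (d), there is $M\ge1$ such that $M\tilde\tau(u)>\bar\tau(w(a,u))$ on $A'\times\partial\widetilde K$, that $M\|\nabla\widetilde W\|>R+1$ on $\overline\Omega_i\setminus\inte\widetilde K$ for $i\ge1$, and that $M\nabla^2\widetilde W$ has an eigenvalue below $-R$ throughout $\overline\Omega_0$. Next choose $L\ge1$ such that
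\[
L-M\widetilde W(u)>\bar\ell\big(w(a,u),M\tilde\tau(u)\big)\qquad\text{on }A'\times\partial\widetilde K.
\]
Let $\psi$ be smooth with $\psi'\ge1$, with $\psi(t)=t$ for $t\ge0$, and with $\psi(t)=Mt-L$ for $t\le-1$. Put $J_1:=\psi\circ\widetilde W$. By (a), we have $J_1=W$ near $u^0(A')$ and $J_1=M\widetilde W-L$ near $\overline\Omega$. Therefore the tuples
\begin{equation}\label{eq:formal}
\big(a,\ d^0(a),\ u,\ (J_1(u),\nabla J_1(u),q)\big),\qquad (a,u)\in A'\times\partial\widetilde K,
\end{equation}
form a compact subset of $Y$. Inequality (b) holds for $J_1$, because $\psi'\ge1$. By \eqref{eq:res} and the choice of $M$, the cost $J_1$ satisfies (i) or (ii) on all of $S\setminus\inte\widetilde K$, with a uniform margin.

\medskip\noindent\textbf{Step 5. Adjusting the higher derivatives.}
Let $U\subset\bigcup_{i\ge1}\Omega_i$ be an open neighbourhood of $\partial\widetilde K$ on which $\|\nabla J_1\|>R+1$. Apply Theorem~\ref{thm:hol} to $J_1$, $\partial\widetilde K$, $U$ and $q$, and put $K:=\Xi(\widetilde K)$. The jets at $u^0(A')$ do not change, and $K\subset\Omega$ is disjoint from $u^0(A')$. For small $\epsilon'$, the tuples in \eqref{eq:wall} are close to those in \eqref{eq:formal}, so \eqref{eq:wall} holds. On $U$ we have $\|\nabla J\|>R+1/2$. Outside $U$, neither the cost nor the set $\widetilde K$ has changed. Thus (i) or (ii) holds on $S\setminus\inte K$ with a uniform margin.

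This property and \eqref{eq:wall} persist under small $C^k$ perturbations on $S\cup u^0(A')$. Polynomials are dense in $C^k$ on compact balls, so $J$ may be taken to be a polynomial.
\end{proof}

\subsection{Homotopies that evaluate the cost at several points}

Finite differences, or a fixed number of descent steps built into the equations, use the cost at more than one point. We now allow this and also drop tameness. In exchange we assume the a priori bound and the degree condition on which a convergence proof normally rests. The parameter $a$ is fixed and suppressed.

Let $\mathcal O\subset\R^l$ be open, let $\xi_1,\dots,\xi_m:\mathcal O\to\R^r$ be continuous, and let $\nu\ge1$ be an integer. The point $\xi_1(y)$ is the proposed solution. Suppose that each cost $J$ is assigned a continuous map $\rho^J:[0,1]\times\mathcal O\to\R^l$ such that:
\begin{enumerate}
\item[\textbf{(M1)}] The value $\rho^J(1,y)$ depends on $J$ only through its germs at $\xi_1(y),\dots,\xi_m(y)$.
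\item[\textbf{(M2)}] The zero set of $\rho^J$ is compact.
\item[\textbf{(M3)}] The Brouwer degree of $\rho^J(0,\cdot)$ on $\mathcal O$ is $\pm\nu$.
\end{enumerate}
A start system with a unique nonsingular zero satisfies (M3) with $\nu=1$.

\begin{theorem}\label{thm:multi}
Under (M1)--(M3) there are a cost $J$ and a zero $y$ of $\rho^J(1,\cdot)$ such that $\xi_1(y)$ is not a local minimiser of the NLP. If every component of $S$ has Euler characteristic zero, they can be chosen so that $\xi_1(y)$ is not a KKT point.
\end{theorem}
\begin{proof}
We use a fact from \cite{CDG}. Start with the empty set of positive integers. In one move, insert or delete $j+1$, provided that $j=0$ or $j$ is in the set. If the set never has more than $b$ elements, then none of its elements ever exceeds $2^b-1$. Take $b=2m$ and $n=2^b$, and let $\mathcal R$ be the family of sets reachable in this way.

Choose disjoint closed intervals $I_0<\dots<I_n$ in $(-1/2,1/2)$, and nondecreasing profiles $s_j$ with $s_j'$ supported in $I_j$. For $x\in\{0,1\}^n$ put $x_0:=1$, $x_{n+1}:=0$ and
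\[
\sigma_x:=\sum_{j=0}^n(x_j-x_{j+1})s_j,\qquad J_x:=W_{\sigma_x},\qquad\Psi_x:=\rho^{J_x}(1,\cdot).
\]
The function $\sigma_x$ is a profile. Between $I_{j-1}$ and $I_{j+1}$ it equals $1-x_j+(x_j-x_{j+1})s_j$. By Point~4 of Lemma~\ref{lem:model} and (M1), each $y\in\mathcal O$ has a neighbourhood on which $\Psi_x$ depends on at most $b$ bits of $x$. By Point~3 and \eqref{eq:res}, every KKT point of $J_x$ outside $P$ lies in one of the disjoint compact sets
\[
B_j:=\bigcup_i\iota_i(\{z\in D:z_1\in I_j\})
\]
with $(x_j,x_{j+1})=(1,0)$. The points of $P$ are not local minimisers, and $P$ is empty if all the Euler characteristics vanish.

Suppose the theorem is false. Then every zero $y$ of every $\Psi_x$ has $\xi_1(y)\in B_j$ for some $j$ with $(x_j,x_{j+1})=(1,0)$. Let $O$ be an open set with compact closure in $\mathcal O$ that contains all these zeros. Take open neighbourhoods $B_j'$ of the $B_j$ with disjoint closures, and put
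\[
O_j:=O\cap\xi_1^{-1}(B_j'),\qquad d_j(x):=\deg(\Psi_x,O_j,0).
\]
Then $d_j(x)=0$ unless $(x_j,x_{j+1})=(1,0)$. By (M2), (M3) and homotopy invariance, $\sum_jd_j(x)=\pm\nu$ for every $x$.

Write functions of $x$ as multilinear polynomials. We claim that $d_j$ has degree at most $b$. Mollify the finitely many maps $\Psi_x$ near $\overline O$ at a common small scale. This preserves the $d_j(x)$. By the Lebesgue number lemma it also preserves the local dependence on $b$ bits. For a smooth function $\omega$ of integral one, supported close enough to $0$, we then have
\[
d_j(x)=\int_{O_j}\omega(\Psi_x(y))\det\nabla\Psi_x(y)\,dy\qquad\text{for all }x.
\]
For each $y$ the integrand depends on at most $b$ bits, which proves the claim.

Let $x_H:=\prod_{i\in H}x_i$. Define a linear functional by $\mathcal L(x_H)=1$ for $H\in\mathcal R$, and $\mathcal L(x_H)=0$ otherwise. For $j<n$, the polynomial $d_j$ is $x_j(1-x_{j+1})$ times a polynomial in the other variables. It is thus a combination of differences $x_H-x_{H\cup\{j+1\}}$ with $j\in H\cup\{0\}$ and $|H|<b$. The two sets differ by one reversible move, so $\mathcal L(d_j)=0$. Every monomial of $d_n$ contains $x_n$, so $\mathcal L(d_n)=0$ too.

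On the other hand, $\sum_jd_j=\nu(1-2\beta)$ for a function $\beta$ with values in $\{0,1\}$. Its multilinear coefficients are integers. Since $\mathcal L(1)=1$, it follows that $\mathcal L(\sum_jd_j)$ is an odd multiple of $\nu$. This is a contradiction.
\end{proof}

\section{Exact conditions for global convergence: Nonlinear programs}\label{sec:pos}

We turn to existence. Let $C$ be a union of components of $S$, let $F,V,\eta_1,\dots,\eta_s$ be smooth vector fields on $\R^r$, and let $c\ge0$. For the NLP we take $F=\nabla J$. With $n_i(\lambda,u):=\lambda\nabla G_i(u)+(1-\lambda)\eta_i(u)$ and $a\in\R^r$, define on $[0,1]\times C\times\R^s_{\ge0}$
\begin{equation}\label{eq:rho}
\rho_a(\lambda,u,\mu):=\begin{pmatrix}\lambda F(u)+(1-\lambda)(V(u)-a)+\sum_i\mu_in_i(\lambda,u)\\[3pt] \big(\mu_iG_i(u)+(1-\lambda)(\lambda+c)\big)_{i=1}^s\end{pmatrix}.
\end{equation}
At $\lambda=1$ its zeros are the KKT pairs in $C$. Where $G(u)<0$, the second block determines $\mu$. We write $H_a(\lambda,u)$ for the first block after this substitution. The following assumptions, for an open set $A\subset\R^r$, involve neither $F$ nor the zero curve.
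\begin{enumerate}
\item[\textbf{(H1)}] For $(\lambda,u)\in[0,1]\times C$, the vectors $n_i(\lambda,u)$ with $G_i(u)=0$ are positively independent.
\item[\textbf{(H2)}] For each $a\in A$, the system $\rho_a(0,\cdot)=0$ has a solution. All its solutions have $G(u)<0$, and $\det\nabla_uH_a(0,u)$ is nonzero and has the same sign at all of them.
\end{enumerate}

\begin{proposition}\label{prop:conv}
Assume (A1), (A2), (H1) and (H2). For almost every $a\in A$, each solution at $\lambda=0$ is the endpoint of a bounded smooth zero curve $\Gamma_a$ of \eqref{eq:rho}, without bifurcations, along which $\lambda\to1$. Its limit points at $\lambda=1$ are KKT pairs. If the data are tame on a neighbourhood of $S$, then $\Gamma_a$ has finite length and converges to a single KKT pair.
\end{proposition}
\begin{proof}
The zero set is closed. If it were unbounded, we could divide \eqref{eq:rho} by $\|\mu\|$ and pass to a limit. This would give a point $(\lambda,u)$ and a unit vector $\hat\mu\ge0$ with $\hat\mu_iG_i(u)=0$ and $\sum_i\hat\mu_in_i(\lambda,u)=0$, contrary to (H1). Hence the zero set is compact.

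Every zero with $\lambda<1$ has $G(u)<0$, by the second block if $\lambda>0$ and by (H2) if $\lambda=0$. Since $\nabla_aH_a=-(1-\lambda)I$, the parametrised Sard theorem \cite{CMY} applies. For almost every $a$, the zeros with $\lambda<1$ therefore form a one-dimensional manifold whose boundary consists of the zeros at $\lambda=0$.

A component with two boundary points would have opposite signs of $\det\nabla_uH_a$ at these points \cite{AG}, which (H2) excludes. Thus $\Gamma_a$ is a half-line, closed in the zero set with $\lambda<1$. It eventually leaves each compact part $\{\lambda\le1-\varepsilon\}$ of that set, so $\lambda\to1$. Its limit points are zeros by continuity.

For tame data, $\Gamma_a$ is a bounded tame curve. By cell decomposition and the monotonicity theorem \cite{DM}, it is a finite union of points and of arcs on which every coordinate is monotone. Its length is therefore finite.
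\end{proof}

\begin{theorem}\label{thm:main}
Let $r\ge2$, assume (A1) and (A2), and let $G$ be tame on a neighbourhood of $S$. The following are equivalent.
\begin{enumerate}
\item Some component of $S$ has nonzero Euler characteristic.
\item There is a tame homotopy of order one that is globally convergent with probability one: for every cost and almost every $a\in A$, a bounded smooth zero curve starts at $\lambda=0$, $u=u^0(a)$, satisfies $\lambda\to1$, and has only KKT pairs as limit points at $\lambda=1$.
\item There are a tame homotopy of some order, an absolutely continuous probability measure $\PP$ and $\varepsilon>0$ such that, for every polynomial $J$, the set of $a$ for which $T_a(J)$ contains a KKT point has outer probability at least $\varepsilon$.
\end{enumerate}
If ``KKT point'' is replaced by ``local minimiser'', Point~3 is false for every such $S$.
\end{theorem}
\begin{proof}
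Point~2 implies Point~3. Theorem~\ref{thm:hide} shows that Point~3 implies Point~1, and it proves the last sentence.

Suppose that $\chi(C)\ne0$ for a component $C$. In \eqref{eq:rho} take $c=0$ and $\eta_i=\nabla G_i$, so that (H1) follows from (A2). Let $V$ be a polynomial field that is $C^1$-close on $S$ to the field $X$ of Lemma~\ref{lem:field}, and let $A$ be a small ball around $0$. On $\partial C$ we have $X^\top(V-a)>0$, and $X^\top\nabla G_i>0$ for active $i$. So the start system has no solution there. In the interior it reads $\mu=0$, $V(u)=a$. This equation has one solution near each point of $P\cap C$ and no others in $C$. At all of them $\det\nabla V$ has the sign of $\chi(C)$. Thus (H2) holds, and we let $u^0(a)$ be the solution near a fixed point of $P\cap C$.

Restricted to $0<\lambda<1$, this homotopy is tame. Indeed, for fixed $(a,u)$ the equations determine $\nabla J(u)$ as a function of $\lambda$, and so confine it to a curve. Proposition~\ref{prop:conv} gives Point~2.
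\end{proof}

\subsection*{Comments on Theorem~\ref{thm:main}}

The theorem is a zero--one law. Either some first-order formula succeeds almost surely for every cost, or no tame formula of any order has a success probability bounded away from zero. In the second case, a fixed number of independent restarts does not help. The failure also differs from slow convergence: by Theorem~\ref{thm:hide}, the residual exceeds $R$ at every feasible point of the curve.

The limit of the zero curve is called a local solution in \cite{EFHW}. This must be read as a KKT point. Even when $S$ is a ball and the constraint is not deformed, Theorem~\ref{thm:hide} gives costs for which the limit is, with high probability, an interior point with a direction of negative curvature. Gradient descent from a random start avoids such points \cite{LSJR}. There is no conflict, because the theorem concerns curves that are cut out by equations in the jets of the cost, and not curves obtained by integration or iteration.

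\section{Exact conditions for global convergence: Discrete-time optimal control}\label{sec:ocp}

The Euler characteristic of a set of trajectories looks hard to compute, and the field $V$ above came from an extension theorem. Causality helps with both. For a given $x_0\in\R^n$ and $u=(u_0,\dots,u_{N-1})\in\R^r$, where $r=Nm\ge2$, consider
\[
\mathrm{OCP}:\qquad\min J(u)\quad\text{subject to}\quad x_{t+1}=f_t(x_t,u_t),\quad g_t(x_t,u_t)\le0,\quad t=0,\dots,N-1.
\]
A constraint on $x_{t+1}$ is included in $g_t$ by composing it with $f_t$. We allow any smooth cost. It becomes a terminal cost once the past controls are appended to the state. Eliminating the states gives an NLP with constraints $G_{t,i}(u):=g_{t,i}(x_t(u),u_t)$. Put $U_t(x):=\{v\in\R^m:g_t(x,v)\le0\}$, and assume the following.
\begin{enumerate}
\item[\textbf{(A1$'$)}] The maps $f_t$ and $g_t$ are smooth, and all the sets $U_t(x)$ lie in one bounded set.
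\item[\textbf{(A2$'$)}] If $x$ can be reached at time $t$ without violating the earlier constraints, then $U_t(x)$ is nonempty, and the system $g_t(x,\cdot)\le0$ satisfies MFCQ at each of its points.
\end{enumerate}
Let $\eta_{t,i}(u)\in\R^r$ have $\nabla_vg_{t,i}(x_t,u_t)$ in block $t$ and zeros elsewhere. Since $x_t$ depends only on earlier controls, $\nabla G_{t,i}$ agrees with $\eta_{t,i}$ in block $t$ and in all later blocks.

\begin{proposition}\label{prop:chi}
Assumptions (A1$'$) and (A2$'$) imply (A1) and (A2), as well as (H1) for $C=S$ and these fields $\eta_{t,i}$. If $f_t$ and $g_t$ are also real analytic or tame, then the OCP admits a globally convergent tame homotopy if and only if there is a feasible trajectory along which every $u_t$ lies in a component of $U_t(x_t)$ with nonzero Euler characteristic.
\end{proposition}
\begin{proof}
The set $S$ is compact, and it is nonempty by induction on $t$. Suppose that a nontrivial nonnegative combination of active vectors $n_{t,i}(\lambda,u)$ vanishes. Let $t$ be the last stage with a nonzero coefficient. Block $t$ of the equation then contradicts (A2$'$). This proves (H1), and $\lambda=1$ gives (A2). The same argument applies to the set $S_t$ of feasible sequences $(u_0,\dots,u_{t-1})$.

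Repeat the first paragraph of the proof of Lemma~\ref{lem:field} on $S_{t+1}$, using only the constraints $g_t$ and a field $X_0$ that moves only $u_t$. This is possible by (A2$'$) and compactness. It gives a fibrewise deformation retraction of $S_{t+1}$ onto
\[
B:=\{(u_0,\dots,u_t)\in S_t\times\R^m:\varphi\le0\},
\]
with $\nabla_{u_t}\varphi\ne0$ where $\varphi=0$. By (A1$'$) and compactness, the last property persists over a neighbourhood of $S_t$, and the projection of $\{\varphi\le0\}$ is proper. Ehresmann's theorem shows that $B\to S_t$ is a fibre bundle whose fibres are compact manifolds with boundary.

A component $C'$ of $B$ is a bundle over a component $C$ of $S_t$. Its fibre has $\nu\ge1$ components. Monodromy permutes these transitively, so they are homeomorphic to any one of them, say $U$. By Point~1 of Lemma~\ref{lem:field}, whose proof works in every dimension, $C$ has the homotopy type of a finite complex. Hence $\chi(C')=\nu\chi(U)\chi(C)$.

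Start from the one-point set $S_0$ and use induction. The component of $S$ containing $u$ has nonzero Euler characteristic exactly when, for every $t$, the component of $U_t(x_t)$ containing $u_t$ does. Theorem~\ref{thm:main} completes the proof.
\end{proof}

We call \eqref{eq:rho}, with $C=S$, $V(u)=u$ and the fields $\eta_{t,i}$, the \emph{causal homotopy}. It leaves the constraints at their true size. What $\lambda$ switches on, together with the cost, is the influence of a constraint on earlier controls.

\begin{proposition}\label{prop:causal}
Assume (A1$'$), (A2$'$) and one of the following.
\begin{enumerate}
\item Every $g_{t,i}(x,\cdot)$ is convex, $c=1$ and $A=\R^r$.
\item For the states $x$ in (A2$'$), no outward normal ray from a boundary point of $U_t(x)$ meets $\inte U_t(x)$. Moreover, $c=0$ and $A=\inte S$.
\end{enumerate}
Then the causal homotopy has a unique start solution for every $a\in A$, and the conclusions of Proposition~\ref{prop:conv} hold for every cost and every horizon.
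\end{proposition}
\begin{proof}
It remains to check (H2). Block $t$ of the start system is
\begin{equation}\label{eq:start}
u_t+\sum_i\mu_{t,i}\nabla_vg_{t,i}(x_t,u_t)=a_t,\qquad\mu_{t,i}\,g_{t,i}(x_t,u_t)=-c.
\end{equation}
\textbf{Point 1.} All solutions are strictly feasible. Given $x_t$, equation \eqref{eq:start} says that $u_t$ is a critical point of
\[
v\mapsto\tfrac12\|v-a_t\|^2-\sum_i\log(-g_{t,i}(x_t,v)).
\]
The domain of this function is nonempty, bounded and convex. The function is strongly convex and tends to infinity at the boundary. Thus $u_0,u_1,\dots$ are determined in turn. The Jacobian $\nabla_uH_a(0,u)$ is block triangular with positive definite diagonal blocks.

\noindent\textbf{Point 2.} Suppose that $u$ and $a$ agree before time $t$. Then $a_t\in\inte U_t(x_t)$. If $u_t$ were a boundary point, \eqref{eq:start} would put $a_t$ on an outward normal ray from it. Hence $u_t$ is interior, $\mu_t=0$ and $u_t=a_t$. The only solution is therefore $(u,\mu)=(a,0)$, and $H_a(0,u)=u-a$.
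\end{proof}

In Point~1 the dynamics may be nonlinear, the set $S$ nonconvex and the guess $a$ infeasible. For analytic data, finite length requires no rank assumption at the solution. The proofs also do not use that $F$ is a gradient. If $F$ stacks the partial gradients of several players' costs, the same curve leads to a first-order variational equilibrium of a dynamic game with these shared constraints.

\section{Path planning examples}\label{sec:ex}

Consider the system $x_{t+1}=x_t+u_t$ with $\|u_t\|^2\le\delta^2$, as in the linear example of \cite{EFHW}. The states $x_0,\dots,x_N$ must lie in a free space $\mathcal F=\{x\in\R^n:g(x)\le0\}$, where $g$ is smooth and satisfies MFCQ on $\mathcal F$.

\subsection{Short steps: Convergence in regular obstacle fields}

Suppose that for all $v,b\in\mathcal F$, and every nonnegative combination $p$ of the active gradients at $v$,
\begin{equation}\label{eq:reach}
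2\delta\,p^\top(b-v)\le\|p\|\,\|b-v\|^2.
\end{equation}
This is Federer's inequality for sets of reach at least $\delta$ \cite{Federer}. It holds if the obstacles are disjoint closed balls of radius at least $\delta$, as in the first experiment of \cite{EFHW}. It also holds for all small $\delta$ whenever $\partial\mathcal F$ is compact. Indeed, MFCQ bounds the coefficients of $p$ by a constant times $\|p\|$, Taylor's theorem then handles $\|b-v\|\le2\delta$, and the inequality is trivial otherwise. Overlapping and nonconvex obstacles are therefore allowed.

We check the hypotheses of Point~2 of Proposition~\ref{prop:causal}. After translation, the stage set at $x\in\mathcal F$ is $U=\{v\in\mathcal F:\|v-x\|\le\delta\}$, which contains $x$. Its outward normals at $v$ are $p+\alpha(v-x)$, where $\alpha\ge0$, and $\alpha>0$ only if $\|v-x\|=\delta$. If such a vector vanished with $\alpha>0$, then \eqref{eq:reach} with $b=x$ would give $2\alpha\delta^3\le\alpha\delta^3$. Together with MFCQ for $\mathcal F$, this proves (A2$'$).

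Now suppose that $\beta:=b-v=p+\alpha(v-x)$ for some $v\in\partial U$ and $b\in\inte U$. If $\alpha=0$, then \eqref{eq:reach} gives $\|\beta\|\ge2\delta$, which is impossible. If $\alpha>0$, let $\xi:=(x-v)/\delta$. The inequality $\|b-x\|<\delta$ gives $0<\|\beta\|^2<2\delta\,\xi^\top\beta$. Hence $p=\beta+\alpha\delta\xi\ne0$, and
\[
p^\top\beta\ \ge\ (\|\beta\|+\alpha\delta)\,\xi^\top\beta\ \ge\ \|p\|\,\xi^\top\beta\ >\ \frac{\|p\|\,\|\beta\|^2}{2\delta}.
\]
This contradicts \eqref{eq:reach}. The causal homotopy therefore leads to a KKT point from almost every strictly feasible guess, for every cost and every horizon.

\subsection{Long steps: Failure with a single obstacle}

Let $\mathcal F=\{x\in\R^2:1\le\|x\|^2\le4\}$, fix any $N\ge1$, and consider the costs
\[
\frac12\sum_{t=0}^{N-1}\|u_t\|^2+J_N(x_N).
\]
For $\delta\le1$, inequality \eqref{eq:reach} holds and the causal homotopy converges for every terminal cost $J_N$.

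For $\delta>4$ the control bound is never active. The last block of the KKT system then gives $\res_{J_N}(x_N)\le\|u_{N-1}\|\le4$, where the residual refers to $\mathcal F$. Take any homotopy for this family of problems that is tame when $x_N$ plays the role of $u$, $J_N$ plays the role of $J$, and the remaining variables are placed in $y$. Since $\chi(\mathcal F)=0$, Theorem~\ref{thm:hide} with $R=4$ gives a polynomial terminal cost for which, with probability greater than $1-\varepsilon$, the zero curve approaches no KKT point.

The homotopy of \cite{EFHW}, with the inner disc grown from a point, is of this kind. The problem meets the smoothness, feasibility, boundedness and monotonicity assumptions of that paper. Its constraint qualification along the zero curve therefore cannot be omitted, and no other tame deformation of the obstacle would repair this. In particular, the parameters for which the method fails need not form a null set.

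\section{Conclusion}\label{sec:concl}

Within the class of tame homotopies, the Euler characteristics of the components of a regular feasible set decide whether convergence to a KKT point can be guaranteed. Convergence to a local minimiser can never be guaranteed. For stagewise regular optimal control problems the criterion is read off from single stages, and a cone condition on the stages gives an explicit formula.

Several questions remain. Our hard costs are nonconvex, and we have not bounded their degree, so the results do not exclude better guarantees for convex or quadratic costs. They also do not cover adaptive restarts, or homotopies that lie outside both Definition~\ref{def:tame} and (M1)--(M3). Finally, (A2$'$) excludes dead ends and active constraints that the current control cannot influence, such as position constraints for an Euler-discretised Dubins vehicle. Theorem~\ref{thm:main} applies to those problems whenever (A1) and (A2) hold, but computing the Euler characteristics of their trajectory sets is left open.

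\end{document}
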